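# L₁ Regularized Off-Policy Temporal Difference Learning and Control under the P-Matrix Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch algorithms LARS-TD and LC-TD find the $L_1$ regularized linear fixed point under a P-matrix condition, but online algorithms for this fixed point have been analyzed only on-policy. We give a one-pass algorithm, with memory and time per sample linear in the number of features, that converges to the fixed point under the same P-matrix condition. The samples, from a finite MDP with bounded rewards, may be off-policy and may form a mixing Markov chain. The algorithm also finds the fixed point of the control problem, provided the condition holds for every policy. When the optimal value function is a sparse combination of the features, and the condition holds with bounded inverses on small feature sets, the weights stay sparse and the sample complexity is logarithmic in the number of features. Its leading term is minimax optimal up to a logarithm.

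## 1 Introduction

$L_1$ regularization is a standard way to select features for a value function. Kolter and Ng [10] defined the $L_1$ *regularized linear fixed point* and computed it with LARS-TD, and Johns et al. [8] computed it as a linear complementarity problem with LC-TD. Both methods work on stored data. Both are guaranteed to succeed when the matrix of the temporal difference (TD) equations is a *P-matrix*, meaning that its principal minors are positive.

Painter-Wakefield and Parr [18] asked for an online counterpart. They proposed two soft-thresholding algorithms, L1TD and L1TDAlt, and analyzed the second for independent on-policy samples. These algorithms cannot cover all the problems that the batch methods cover, because under the P-matrix condition the fixed point may be unstable for both (section 4.1). Existing off-policy methods with $L_1$ penalties obtain stability by changing the objective, and with it the solution. For control, even without regularization, the usual linear-time methods either need a stability condition or are only guaranteed to reach a stationary point.

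In this paper we close this gap between batch and online learning. Consider $k$ bounded features and samples from a mixing Markov chain. Suppose the P-matrix condition holds for each policy, and let $\kappa$ bound the inverses of the principal submatrices. We prove three results about one algorithm, **L1GQ**.

- With bounded rewards, it converges almost surely to the regularized fixed point, for evaluation and for control, using a schedule that needs no knowledge of the problem. Its distance from the batch solution on its last block of $n$ samples is $O(n^{-3/4}\log n)$, which is smaller than the sampling error $n^{-1/2}$ (theorem 1).
- Without regularization, the same conclusion needs only that the least-squares TD equations of every randomized policy be nonsingular (corollary 1).
- If the optimal value function uses $k_0$ features and the TD noise is sub-Gaussian with parameter $\nu$, then error $\varepsilon_0$ in the weights takes $O(\kappa^2\nu^2k_0/\varepsilon_0^2)$ samples, plus a lower-order term, up to a logarithmic factor. The number of features enters only through that factor. Here the condition is needed only on sets of $O(\kappa^4k_0)$ features, and the schedule uses upper bounds on the problem parameters (theorem 2 and corollary 2).

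The algorithm starts from lemma 1 of [18], which says that the soft-threshold update has the same fixed points for every step size. We take two such updates, with different step sizes, and compare them. Their difference determines a descent direction whose length the P-matrix condition bounds from below.

## 2 Background and Notation

This section defines the sampling model, the fixed point, and the condition under which the fixed point is unique. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for absolute constants.

### 2.1 Markov Decision Processes

Consider a finite Markov decision process (MDP) with discount $\gamma<1$ and features $\varphi(s,a)\in\mathbb R^k$. Values are approximated by
$$Q_w(s,a)=Q_0(s,a)+\varphi(s,a)^Tw,$$
where $Q_0$ is a fixed baseline, usually zero.

A target policy chooses from a set $\mathcal A(s)$ of actions, although the data may contain other actions. Policy evaluation is the case in which each $\mathcal A(s)$ has one element. Put $L=1+\log\max_s|\mathcal A(s)|$.

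A sample is $X=(s,a,r,s')$, and we abbreviate $\varphi=\varphi(s,a)$.

**Assumption 1** *The samples form a Markov chain with stationary law $\sigma$ and integrable rewards. From any start, the law after $\tau$ steps is within $1/4$ of $\sigma$ in total variation.*

This covers a trajectory of a mixing behavior policy, and also independent draws from any distribution. We write $E$ for expectation under $\sigma$.

**Assumption 2** *All features lie in $[-1,1]$. For every unit vector $x$,*
$$E|\varphi^Tx|^3\le1,\qquad E\max_{a'\in\mathcal A(s')}|\varphi(s',a')^Tx|^3\le1 .$$

Assumption 2 can always be met by dividing the features by a common constant.

We use Bernstein's inequality in the following form. For bounded $\psi$, any start, and $\ell\ge1$, with probability at least $1-3e^{-\ell}$,
$$\Big|\frac1m\sum_{t=1}^m\psi(X_t)-E\psi\Big|\le C\Big(\sqrt{\frac{\tau\ell\,E\psi^2}{m}}+\frac{\tau\ell\sup|\psi|}{m}\Big).\tag{1}$$
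For a stationary start this is Paulin's inequality for nonreversible chains, combined with his lower bound $1/(2\tau)$ on the pseudo spectral gap [19]. Any other start can be coupled to a stationary one from time $2\tau\lceil\ell\rceil$ onward, except with probability $e^{-\ell}$.

### 2.2 L₁ Regularized Linear Fixed Point

The sampled and expected TD updates are
$$f(w;X)=\varphi\,\Big[r+\gamma\max_{a'\in\mathcal A(s')}Q_w(s',a')-Q_w(s,a)\Big],\qquad F(w)=Ef(w;X).$$
Let $\mathrm{SGN}(w)$ be the subdifferential of $\|w\|_1$. The regularized fixed point with parameter $\beta$ is defined by
$$F(w)\in\beta\,\mathrm{SGN}(w).\tag{2}$$
For policy evaluation these are the LARS-TD conditions. For $\beta=0$ they are the projected Bellman optimality equations.

For a randomized policy $\pi$, let
$$\varphi_\pi(s)=\sum_a\pi(a|s)\varphi(s,a),\qquad A_\pi=E\big[\varphi\,(\gamma\varphi_\pi(s')-\varphi)^T\big].$$
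Assumption 2 gives $\|A_\pi\|\le2$. A difference of two maxima lies between the smallest and largest difference of their arguments. Hence for any $w,w'$ there is a randomized $\pi$ with
$$F(w)-F(w')=A_\pi(w-w').\tag{3}$$

We write $\Psi_\nu(v)=\mathrm{sgn}(v)\max\{|v|-\nu,0\}$, applied componentwise, for soft thresholding.

### 2.3 The P-Matrix Condition

The next assumption has two parameters, an integer $M$ and a number $\kappa\ge1$.

**Assumption 3** *For every deterministic $\pi$ and every nonempty set $S$ of at most $M$ features,*
$$\det\big(-(A_\pi)_{SS}\big)>0,\qquad\big\|\big((A_\pi)_{SS}\big)^{-1}\big\|\le\kappa .$$

With $M=k$, this says that each $-A_\pi$ is a P-matrix, and a finite $\kappa$ then exists automatically. It holds when each $-A_\pi$ is positive definite, as in on-policy evaluation with independent features. It also holds when each $-A_\pi$ has a strictly dominant positive diagonal, as in tabular control with full coverage. It does not require stable eigenvalues.

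**Lemma 1** *Under assumption 3, let $\pi$ be randomized, let $|S|\le M$, and let $B$ be $(A_\pi)_{SS}$ or its transpose. If $x_iy_i\ge0$ for all $i\in S$, then*
$$\|x\|\le\kappa\|Bx-y\| .$$

PROOF Put $v=x+y$. There is a diagonal $D$ with entries in $[0,1]$ such that $x=Dv$. With $N=I-D-BD$ we have $Nv=y-Bx$, so it suffices to show that $N$ is invertible and $\|DN^{-1}\|\le\kappa$.

Fix unit vectors $p,q$, and consider
$$\det N\qquad\text{and}\qquad\Gamma=\det\begin{pmatrix}N&q\\p^TD&0\end{pmatrix}.$$
Both are affine in each $D_{ii}$, which affects only one column. Both are also affine in each distribution $\pi(\cdot|s)$. Indeed, this distribution enters $A_\pi$ only through the rank-one term $\gamma E[\varphi1\{s'=s\}]\varphi_\pi(s)^T$, one factor of which is fixed. A linear inequality between $\det N$ and $\Gamma$ therefore holds everywhere if it holds for deterministic $\pi$ and $0/1$ matrices $D$.

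If $D$ is the indicator of $K\subseteq S$ and $\pi$ is deterministic, then $\det N=\det(-B_{KK})>0$, with the empty determinant equal to one. Moreover $DN^{-1}$ is $-(B_{KK})^{-1}$ padded with zeros. Since $\Gamma=-p^TDN^{-1}q\,\det N$, we have $|\Gamma|\le\kappa\det N$ at these points.

Thus $\det N>0$ and $|p^TDN^{-1}q|\le\kappa$ for all $D$ and $\pi$. □

The following lemma adapts classical facts about complementarity problems [4, 25].

**Lemma 2** *Let $\beta>0$.*

*(a) Under assumptions 2 and 3 with $M=k$, the inclusion $F(w)+e\in\beta\,\mathrm{SGN}(w)$ has a unique solution $W(e)$ for every $e$, and $W$ is $\kappa$-Lipschitz.*

*(b) Suppose the features are linearly independent under $\sigma$ and some deterministic $\pi$ has $-A_\pi$ not a P-matrix. Then (2) has two solutions for some reward function and baseline. For policy evaluation the baseline can be zero.*

PROOF (a) Let $H(v)=v-\Psi_\beta(v)-F(\Psi_\beta(v))$. The solutions are exactly the vectors $\Psi_\beta(v)$ with $H(v)=e$.

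Given $v,v'$, put $x=\Psi_\beta(v)-\Psi_\beta(v')$ and $y=v-v'-x$. Then $x_iy_i\ge0$, and $H(v)-H(v')=y-A_\pi x$ by (3). Lemma 1 gives
$$\|x\|\le\kappa\|H(v)-H(v')\|,\qquad\|v-v'\|\le4\kappa\|H(v)-H(v')\| .$$
So $H$ is injective and its image is closed. The image is open by invariance of domain, so $H$ is onto. The first inequality is the Lipschitz bound.

(b) There is an $x\ne0$ with $x_i(A_\pi x)_i\ge0$ for all $i$ [4, Theorem 3.3.4]. Scale it so that $\|A_\pi x\|_\infty\le\beta$. Choose the baseline so that $\pi$ is greedy at both $0$ and $x$. Choose the rewards so that $F(0)=\beta\,\mathrm{sgn}(x)-A_\pi x$. Then $F(0)\in[-\beta,\beta]^k$ and $F(x)=\beta\,\mathrm{sgn}(x)$, so both points satisfy (2). □

When part (a) applies, we write $w^*=W(0)$.

## 3 Regularized Gradient TD

We first construct a smooth measure of the violation of (2). We then give an algorithm that reduces it from samples, and prove convergence.

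### 3.1 Two Soft Thresholds

Let $g$ be an estimate of $F(w)$. For $\eta>0$, define
$$\phi_\eta(w,g)=\max_u\Big\{g^T(u-w)-\beta\|u\|_1-\frac{\|u-w\|^2}{2\eta}\Big\}.$$
The maximizer is the soft-threshold update $\Psi_{\eta\beta}(w+\eta g)=w+d_\eta$, where componentwise
$$d_\eta=\mathrm{median}\{\eta(g-\beta),\,-w,\,\eta(g+\beta)\}.\tag{4}$$
Its optimality condition is
$$g-d_\eta/\eta\in\beta\,\mathrm{SGN}(w+d_\eta).\tag{5}$$
Comparing $\eta=1$ with $\eta=2$, we set
$$\rho=\sqrt{2(\phi_2-\phi_1)},\qquad x=d_2-d_1,\qquad y=d_1-d_2/2.\tag{6}$$
All of these take $O(k)$ time to compute. The function $\rho^2/2$ is a version of Peng's *D-gap function* [20].

Call coordinate $i$ *active* if $w_i\ne0$ or $|g_i|\ge\beta$. Every $d_\eta$ vanishes on the other coordinates.

**Lemma 3** *The quantities in (6) have the following properties.*

*(a) $x_iy_i\ge0$ for all $i$, and $x+2y=d_1$.*

*(b) $\rho\le\|d_1\|\le\sqrt2\rho$ and $\|x\|\le\sqrt2\rho$.*

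*(c) $|\rho(w,g)-\rho(w,g')|\le\|(g-g')_K\|$, where $K$ contains the coordinates that are active for either pair.*

*(d) If $z^\circ\in\beta\,\mathrm{SGN}(w^\circ)$, then $\rho(w,g)\le\|w-w^\circ\|+\|g-z^\circ\|$.*

*(e) For all vectors $v,v'$,*
$$\tfrac12\rho(w+v,g+v')^2\le\tfrac12\rho(w,g)^2+x^Tv'-y^Tv+\tfrac32(\|v\|+\|v'\|)^2 .$$

PROOF Part (a) follows from (5) and the coordinatewise monotonicity of $\mathrm{SGN}$.

The derivatives of $\phi_\eta$ with respect to $g$, $w$ and $\eta$ are $d_\eta$, $d_\eta/\eta-g$ and $\|d_\eta\|^2/(2\eta^2)$. In particular,
$$\rho^2=\int_1^2\|d_\eta/\eta\|^2\,d\eta .$$
By (4), $|d_1|\le|d_\eta|\le\eta|d_1|$ componentwise for $\eta\ge1$. Together with (a), this proves (b).

Each coordinate of $d_\eta/\eta$ is 1-Lipschitz in the corresponding coordinate of $g$. The triangle inequality for the integral then gives (c). Part (d) holds because $d_1$ is 1-Lipschitz in each argument and vanishes at $(w^\circ,z^\circ)$.

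Finally, the gradient of $\rho^2/2$ in $(w,g)$ is $(-y,x)$. By (4), a displacement $(v,v')$ changes each of $x$ and $y$ by at most $3(\|v\|+\|v'\|)$. Integrating along the segment proves (e). □

For policy evaluation, the gradient of $\rho(w,F(w))^2/2$ is therefore $A_\pi^Tx-y$. This is exactly the kind of vector that lemma 1 bounds from below.

### 3.2 Smoothing the Maximum

For control, $F$ is not differentiable. Define $f_\mu$ and $F_\mu$ by replacing the maximum with
$$T\log\sum_{a'}e^{Q_w(s',a')/T},\qquad T=\frac{\mu}{6L},$$
and let $f_0=f$. The Jacobian of $F_\mu$ at $w$ is $A_\pi$, where $\pi$ is the softmax policy at temperature $T$.

The derivative of the smoothed maximum in $T$ is an entropy, so it lies in $[0,L]$. Its second derivative in a direction $q$ is a variance divided by $T$, so it lies in $[0,\|q\|_\infty^2/T]$. Assumption 2 and Hölder's inequality therefore give
$$\|F_{\mu'}(w')-F_\mu(w)\|\le2\|w'-w\|+|\mu'-\mu|/6,\tag{7}$$
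$$\|F_\mu(w')-F_\mu(w)-A_\pi(w'-w)\|\le3L\|w'-w\|^2/\mu.\tag{8}$$

The curvature in (8) grows as $\mu$ shrinks. In lemma 3(e), however, it is multiplied by $\|x\|=O(\rho)$. We let $\mu$ follow $\rho$, which keeps the product bounded while the smoothing bias vanishes.

### 3.3 The Algorithm

L1GQ runs in stages. Each stage estimates the TD update once from a long block of samples. It then performs descent rounds, correcting the estimate as the weights move. Every average below is taken over fresh samples.

---

**Algorithm 1** L1GQ

**Input:** $\varphi$, and sequences $\beta_j,n_j,m_j,N_j$.
**Output:** Weights $w_1,w_2,\dots$

Initialize $w_0=0$. **For** each stage $j=1,2,\dots$:

1. Set $\beta\leftarrow\beta_j$, $w\leftarrow w_{j-1}$, $\mu\leftarrow0$.
2. Set $g\leftarrow$ the average of $f(w;X)$ over $n_j$ samples.
3. **Repeat** $N_j$ times:
   - Compute $\rho,x,y$ from (6), and the active set $J$.
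   - Let $\pi$ be the softmax policy for $(w,\mu)$, or a greedy policy if $\mu=0$.
   - $p\leftarrow$ the average of $(\varphi^Tx)(\gamma\varphi_\pi(s')-\varphi)$ over $m_j$ samples.
   - $\alpha\leftarrow\min\{1,\mu/\rho\}/(40L)$, or $0$ if $\rho=0$.
   - $w'\leftarrow w-\alpha(p-y)_J$ and $\mu'\leftarrow\rho$.
   - $g'\leftarrow g\,+$ the average of $f_{\mu'}(w';X)-f_\mu(w;X)$ over $m_j$ samples.
   - $(w,g,\mu)\leftarrow(w',g',\mu')$.
4. Output $w_j=\Psi_\beta(w+g)$.

---

The subscript $J$ sets the other coordinates to zero. The algorithm stores $O(k)$ numbers and spends $O(k|\mathcal A(s')|)$ time on a sample.

For the analysis, let $\bar f_j$ be the average of $f(\cdot\,;X)$ over the samples of step 2. Define the potential $U$, the estimation error $e$, and the length $h$ of a round by
$$U=\rho+\tfrac12|\rho-\mu|,\qquad e=g-F_\mu(w),\qquad h=\|w'-w\|+|\mu'-\mu| .$$
Primes denote values after a round, and $\zeta=e'-e$.

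Fix a deterministic reference vector $w^\circ$. Call a stage *$\epsilon$-accurate* if
$$\|F(w^\circ)+e-\bar f_j(w^\circ)\|_\infty\le\epsilon\|w-w^\circ\|/\sqrt M\quad\text{after step 2},\tag{9}$$
$$\|p-A_\pi^Tx\|_\infty\le\epsilon\|x\|/\sqrt M,\qquad\|\zeta\|_\infty\le\epsilon h/\sqrt M\quad\text{in every round}.\tag{10}$$
These three bounds are required only when $w-w^\circ$, $x$ and $w'-w$, respectively, have at most $M$ nonzero entries.

**Lemma 4** *Under assumptions 1 and 2, let $0<\epsilon,\delta\le1$ and*
$$n_j\ge m_j\ge CM\tau\epsilon^{-2}\log(9kN_j/\delta).$$
*Then, given the past, stage $j$ is $\epsilon$-accurate with probability at least $1-\delta$.*

PROOF Each left side is the error in averaging a function that was fixed before its samples were drawn. Let $b$ denote $\|w-w^\circ\|$, $\|x\|$ or $h$, respectively.

Rewards cancel in the differences. By assumption 2 and sparsity, each coordinate of the function has root mean square at most $2b$ and absolute value at most $2\sqrt Mb$. Apply (1) with $\ell=\log(9kN_j/\delta)$, and take a union bound over $k$ coordinates and $2N_j+1$ averages. □

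The next lemma is the main estimate. It bounds both the potential and the distance traveled.

**Lemma 5** *Under assumptions 2 and 3, consider a round of an $\epsilon$-accurate stage with $\epsilon\le1/(216\kappa)$ and $|J|\le M$. Then $h\le36\kappa U$.*

*Suppose also that at most $M$ coordinates are active for $(w',g')$ or $(w',g'-\zeta)$. Then, with $\lambda=1/(52000L\kappa^2)$,*
$$U'\le(1-\lambda)U,\qquad h\le144\kappa(U-U').\tag{11}$$

PROOF Let $G=(A_\pi^Tx-y)_J$ and $\hat G=(p-y)_J$. Both $x$ and $y$ are supported on $J$, so lemmas 1 and 3 give
$$\|x\|\le\kappa\|G\|,\qquad\|y\|\le\|G\|+2\|x\|\le3\kappa\|G\|,\qquad\rho\le7\kappa\|G\| .$$
By (10), $\|\hat G-G\|\le\epsilon\|x\|\le\|G\|/5$. Consequently
$$G^T\hat G\ge\tfrac34\|\hat G\|^2,\qquad\rho\le9\kappa\|\hat G\| .\tag{12}$$

First consider the step with $\mu$ and $e$ held fixed. Put $\bar\rho=\rho(w',F_\mu(w')+e)$ and $\Delta=\rho-\bar\rho$. If $\alpha>0$, then lemma 3(e), (7) and (8) give
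$$\tfrac12\bar\rho^2\le\tfrac12\rho^2-\alpha G^T\hat G+\alpha^2\|\hat G\|^2\Big(\frac{27}2+\frac{3\sqrt2L\rho}{\mu}\Big)\le\tfrac12\rho^2-\tfrac14\alpha\|\hat G\|^2 .$$
The last step uses the definition of $\alpha$. Hence $\Delta\ge\alpha\|\hat G\|^2/(4\rho)$, and by (12),
$$\Delta\ge\frac{\|w'-w\|}{36\kappa},\qquad\Delta\ge\frac{\min\{\rho,\mu\}}{12960L\kappa^2}.\tag{13}$$
These inequalities are trivial if $\alpha=0$.

Put $Z=\Delta/2+|\rho-\mu|/4$. Since $\mu'=\rho$, (13) gives $h\le72\kappa Z$. Since $\Delta\le\rho$, we have $Z\le U/2$. This proves the first claim.

Now change $\mu$ to $\mu'$, and then $e$ to $e'$. By lemma 3(c), (7) and (10),
$$|\rho'-\bar\rho|\le|\rho-\mu|/6+\epsilon h .$$
Therefore
$$U'=\rho'+\tfrac12|\rho'-\rho|\le\rho-\tfrac12\Delta+\tfrac32|\rho'-\bar\rho|\le U-Z+\tfrac32\epsilon h\le U-Z/2 .$$
This proves the bound on $h$ in (11). Finally, $U\le\min\{\rho,\mu\}+\frac32|\rho-\mu|$, so (13) gives $Z/2\ge\lambda U$. □

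The last lemma converts a small potential into a small error.

**Lemma 6** *Under assumptions 2 and 3, let $u=\Psi_\beta(w+g)$. There is a $z\in\beta\,\mathrm{SGN}(u)$ with*
$$\|z-F(u)-e\|\le5U .$$
*If $z^\circ\in\beta\,\mathrm{SGN}(w^\circ)$, and the supports of $u$ and $w^\circ$ lie in a set of size at most $M$, then*
$$\|u-w^\circ\|\le\kappa\big(5U+\|F(w^\circ)+e-z^\circ\|\big).$$

PROOF Take $z=g-d_1$, as in (5). Then $z-F(u)-e=F_\mu(w)-F(u)-d_1$. By (7), its norm is at most $3\|d_1\|+\mu/6$. This is at most $5U$, since $\|d_1\|\le\sqrt2U$ and $\mu\le2U$.

By (3), for some $\pi$,
$$A_\pi(u-w^\circ)-(z-z^\circ)=-(z-F(u)-e)-(F(w^\circ)+e-z^\circ).$$
Restrict this identity to the given set. Since $(u_i-w_i^\circ)(z_i-z_i^\circ)\ge0$, lemma 1 applies. □

### 3.4 Convergence

We first hold $\beta$ fixed. Nothing is assumed about sparsity, or about how well the features represent the value function. Let
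$$\xi_j=\bar f_j(w^*)-F(w^*)$$
be the sampling error of the TD update at the fixed point.

**Theorem 1** *Let assumptions 1–3 hold with $M=k$, and let $\beta_j=\beta>0$.*

*(a) Let $0<\theta\le1/4$ and $0<\delta\le1$, and suppose*
$$n_j\ge m_j\ge C\kappa^4k\tau\theta^{-2}\log(9kN_j/\delta),\qquad N_j\ge CL\kappa^2\log(\kappa/\theta).$$
*Then, given the past, with probability at least $1-\delta$,*
$$\|w_j-W(\xi_j)\|\le\theta\big(\|w_{j-1}-w^*\|+\|\xi_j\|\big),\tag{14}$$
*and consequently*
$$\|w_j-w^*\|\le\theta\|w_{j-1}-w^*\|+2\kappa\|\xi_j\|.\tag{15}$$

*(b) Let the rewards be bounded, and take $n_j=16^j$, $m_j=4^j$ and $N_j=2^j$. Almost surely, for all large $j$, the batch problem $\bar f_j(w)\in\beta\,\mathrm{SGN}(w)$ has a unique solution $\hat w_j$, and*
$$\|w_j-w^*\|=O\Big(\sqrt{\frac{\log n_j}{n_j}}\Big),\qquad\|w_j-\hat w_j\|=O\Big(\frac{\log n_j}{n_j^{3/4}}\Big).$$
*Moreover, each coordinate $i$ with $|F(w^*)_i|<\beta$ is exactly zero in $w_j$ for all large $j$.*

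PROOF (a) Let $\epsilon=\theta/(1730\kappa^2)$. By lemma 4 we may assume that the stage is $\epsilon$-accurate with reference $w^*$. All the size conditions hold because $M=k$.

Put $b=\|w_{j-1}-w^*\|+\|\xi_j\|$. After step 2, (9) gives $\|e-\xi_j\|\le\epsilon b$. Lemma 3(d), applied at $(w^*,F(w^*))$, then gives $\rho\le4b$. Thus the initial potential is at most $6b$.

By (11), the final potential is at most $6be^{-\lambda N_j}$, and the lengths of the rounds sum to at most $864\kappa b$. By (10), the final error satisfies $\|e-\xi_j\|\le865\kappa\epsilon b$.

Apply lemma 6 at the point $W(\xi_j)$, with $z^\circ=F(W(\xi_j))+\xi_j$. This gives
$$\|w_j-W(\xi_j)\|\le\kappa b\big(30e^{-\lambda N_j}+865\kappa\epsilon\big)\le\theta b .$$
Inequality (15) follows because $W$ is $\kappa$-Lipschitz.

(b) For large $j$, part (a) applies with $\delta=j^{-2}$ and $\theta$ of order $n_j^{-1/4}\sqrt{\log n_j}$. Let $\hat A_\pi$ be the empirical version of $A_\pi$ on the samples of step 2, and let $\chi_j=\max_\pi\|\hat A_\pi-A_\pi\|$. The maximum is attained at one of finitely many deterministic policies.

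By (1) and the Borel–Cantelli lemma, almost surely all but finitely many stages are accurate, and both $\|\xi_j\|$ and $\chi_j$ are $O(\sqrt{\log n_j/n_j})$. Since $\theta\to0$, (15) gives the first rate. Then (14) gives
$$\|w_j-W(\xi_j)\|=O(n_j^{-3/4}\log n_j).$$

Since $\chi_j\to0$, the empirical problem eventually satisfies the P-matrix condition. By lemma 2 it has a unique solution. The policy in (3) does not depend on $\sigma$, so $\hat w_j=W(\xi_j+v)$ for some $v$ with $\|v\|\le\chi_j\|\hat w_j-w^*\|$. Once $\kappa\chi_j\le1/2$, this implies
$$\|\hat w_j-W(\xi_j)\|\le2\kappa^2\chi_j\|\xi_j\|,$$
which proves the second rate.

Finally, the values of $U$ and $e$ at the end of a stage tend to zero. The vector $z\in\beta\,\mathrm{SGN}(w_j)$ of lemma 6 therefore tends to $F(w^*)$. Whenever $|z_i|<\beta$, coordinate $i$ of $w_j$ is zero. □

In part (b), the block that defines $\hat w_j$ contains, in the limit, $15/16$ of all samples read through stage $j$.

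Without regularization, the condition on principal minors can be dropped.

**Corollary 1** *Let $\beta=0$, let assumptions 1 and 2 hold, and suppose $A_\pi$ is nonsingular for every randomized $\pi$. Then $F(w)=0$ has a unique solution, and theorem 1 holds with $\kappa=\max\{1,\max_\pi\|A_\pi^{-1}\|\}$.*

PROOF The constant $\kappa$ is finite by compactness. When $\beta=0$, every coordinate is active, and each use of lemma 1 has $y=0$ and may use the full index set. The lemma then reduces to the definition of $\kappa$. The hypothesis also survives small perturbations of the $A_\pi$, as the proof of part (b) requires. □

### 3.5 The Low Data Regime

Theorem 1 uses more samples than there are features. We now show that far fewer suffice when some sparse vector has a small TD update. The features may be linearly dependent, since assumption 3 is needed only on small sets.

**Theorem 2** *There are absolute constants $C_0,C$ with the following property. Let $w^\circ$ have at most $k_0\ge1$ nonzero entries, and let assumptions 1–3 hold with $M=\lceil C_0\kappa^4k_0\rceil$. Let $0<\delta\le1$ and $\ell_j=\log(18kj^2N_j/\delta)$. Suppose the $\beta_j$ are positive and*
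$$\beta_1\ge\|w^\circ\|_\infty,\qquad\beta_{j+1}\ge\beta_j/2,$$
$$N_j\ge CL\kappa^2\log(2\kappa),\qquad n_j\ge m_j\ge C\kappa^6k_0\tau\ell_j .$$
*Then, with probability at least $1-\delta$, the following holds for every $j$ such that*
$$\|\bar f_i(w^\circ)\|_\infty\le\beta_i/4\quad\text{for all }i\le j.\tag{16}$$
*The output $w_j$ has at most $81\kappa^2k_0$ nonzero entries, no weight vector formed so far has more than $M$, and*
$$\|w_j-w^\circ\|\le2\kappa\sqrt{k_0}\,\beta_j .$$

PROOF By lemma 4, with failure probability $\delta/(2j^2)$ in stage $j$, we may assume that all stages are $\epsilon$-accurate for $\epsilon=1/(216\kappa)$.

We use induction on the stage. Write $\beta=\beta_j$ and $R=\kappa\sqrt{k_0}\beta$. The starting vector has at most $81\kappa^2k_0$ nonzero entries and satisfies $\|w_{j-1}-w^\circ\|\le4R$. This is also true of $w_0=0$. Note that
$$\kappa R/\sqrt M\le\beta/\sqrt{C_0}.\tag{17}$$

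*The start of the stage.* Put $c=F(w^\circ)+e$, so that
$$g=c+F_\mu(w)-F(w^\circ).\tag{18}$$
For large $C_0$, (9), (16) and (17) give $\|c\|_\infty\le3\beta/8$ after step 2.

Whenever $\|c\|_\infty\le\beta/2$, let $z^\circ$ equal $\beta\,\mathrm{sgn}(w^\circ)$ on the support of $w^\circ$ and equal $c$ elsewhere. Then
$$z^\circ\in\beta\,\mathrm{SGN}(w^\circ),\qquad\|c-z^\circ\|\le\tfrac32\sqrt{k_0}\beta.\tag{19}$$
Lemma 3(d), (7) and (18) give $\rho\le13.5R$. The initial potential therefore satisfies $U_0\le21R$.

*The rounds.* Let $S$ consist of the supports of $w^\circ$ and $w_{j-1}$, together with every coordinate at which $|F_\mu(w)-F(w^\circ)|$ has reached $\beta/2$ so far in the stage. We show by induction on the rounds that

- $\|c\|_\infty\le\beta/2$,
- $S$ contains the active set and $|S|\le M$, and
- (11) holds for every completed round.

These statements hold initially by (18), because $\|F(w_{j-1})-F(w^\circ)\|\le8R$.

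Suppose they hold before a round. Use (11) for the earlier rounds and the first claim of lemma 5 for the present one. The total length, including this round, is at most
$$144\kappa(U_0-U)+36\kappa U\le3024\kappa R .$$
By (10) and (17), each coordinate of $c$ has moved by at most $\beta/8$ if $C_0$ is large. So $\|c'\|_\infty\le\beta/2$.

Next, bound each coordinate of $F_\mu(w)-F(w^\circ)$ by its initial absolute value plus the sum of its absolute increments. By (7), the vector of these bounds has norm at most $8R+6048\kappa R$. It has at most $12112^2\kappa^4k_0$ entries of size $\beta/2$ or more. Thus the updated set $S$ still has at most $M$ elements if $C_0$ is large.

Outside $S$, the weight $w'$ is zero. By (18) and the bounds on $c$ and $c'$, both $g'$ and $g'-\zeta$ are smaller than $\beta$ in absolute value there. So $S$ contains both active sets in lemma 5, and (11) holds for this round.

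*The end of the stage.* The choice of $N_j$ gives $U\le21Re^{-\lambda N_j}\le\sqrt{k_0}\beta/10$. The output is supported in $S$, so lemma 6 and (19) give $\|w_j-w^\circ\|\le2R$.

The vector $z$ of lemma 6 satisfies
$$\|z-c\|\le5U+2\|w_j-w^\circ\|\le4.5R .$$
Each nonzero coordinate of $w_j$ has $|z_i|=\beta$, and hence $|z_i-c_i|\ge\beta/2$. There are at most $81\kappa^2k_0$ such coordinates. Since $\beta_{j+1}\ge\beta_j/2$, the induction continues. □

Suppose now that $Q_{w^\circ}$ is the optimal value function, and that rewards and successors are freshly drawn from the MDP. The TD errors of $w^\circ$ then have conditional mean zero, which makes (16) easy to arrange.

**Corollary 2** *In the setting of theorem 2, suppose the TD error of $w^\circ$, given the past and the current pair $(s,a)$, is centered and sub-Gaussian with parameter $\nu$. Take the smallest allowed $N_j$ and $m_j$, and set*
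$$\beta_j=2^{1-j}\beta_1,\qquad n_j=\max\{m_j,\lceil32\nu^2\ell_j/\beta_j^2\rceil\}.$$
*For $0<\varepsilon_0\le\kappa\sqrt{k_0}\beta_1$, let $j=\lceil\log_2(4\kappa\sqrt{k_0}\beta_1/\varepsilon_0)\rceil$. Then $\|w_j-w^\circ\|\le\varepsilon_0$ with probability at least $1-2\delta$. The total number of samples is at most*
$$Ck_0\ell_j\Big(\frac{\kappa^2\nu^2}{\varepsilon_0^2}+j\,\tau L\kappa^8\log(2\kappa)\Big).\tag{20}$$

PROOF By the Azuma–Hoeffding inequality, (16) fails at stage $i$ with probability at most $2ke^{-\ell_i}$. These probabilities sum to less than $\delta$.

The choice of $j$ gives $\varepsilon_0/2<2\kappa\sqrt{k_0}\beta_j\le\varepsilon_0$. Apply theorem 2 and sum $n_i+2N_im_i$ over $i\le j$. □

The schedule needs only upper bounds on $\kappa$, $k_0$, $\tau$, $\nu$ and $\|w^\circ\|_\infty$. The corollary does not assume that the span of the features is closed under the Bellman operator.

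## 4 Examples

We give three analytical examples. They show that assumption 3 includes unstable problems, that it tolerates irrelevant features, and that the leading term of (20) is needed.

### 4.1 An Unstable Cycle

Sample three states uniformly. State $i$ has features $\mathbf e_i/4$, and its successor has features $-\mathbf e_{i+1}$, with indices taken modulo 3. There is one action, and $\gamma=3/4$. Then
$$A=-\tfrac1{48}(I+3\Pi),$$
where $\Pi$ is a cyclic permutation matrix. The principal minors of $I+3\Pi$ are $1$ and $28$, so theorem 1 applies.

However, $A$ has two eigenvalues with real part $1/96$. Choose the rewards so that $w^*$ has no zero entries. The mean dynamics of L1TD and L1TDAlt then linearize to positive multiples of $A$, so their only equilibrium is unstable. It is also unstable for fitted value iteration with the Lasso, whose Jacobian there is $-3\Pi$.

### 4.2 Irrelevant Features

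Take any problem satisfying assumptions 1–3 with $M=k$. Append to each state any number of independent random signs, drawn afresh at every step, and use them as additional features. Dividing all features by two restores assumption 2.

Each new $A_\pi$ is block diagonal. One block is $-I/4$, and the other is a quarter of an original matrix for some randomized policy. By the proof of lemma 1, assumption 3 holds with $4\kappa$ in place of $\kappa$. The number of added features therefore enters (20) only through $\ell_j$.

### 4.3 A Lower Bound

Sample states uniformly and independently from $\{-1,1\}^k$. Let there be one action, with $\varphi(s)=s/2$ and $s'=s$. Let the reward be $(1-\gamma)\varphi^Tw^\circ$ plus Gaussian noise of variance $\nu^2$. Corollary 2 applies with $\kappa=4/(1-\gamma)$.

For two candidates $w$ and $w'$, the relative entropy per sample is $2\|w-w'\|^2/(\kappa^2\nu^2)$. When $k/k_0$ exceeds an absolute constant, there are $\exp(\Omega(k_0\log(k/k_0)))$ vectors with $k_0$ nonzero entries whose pairwise distances lie between $3\varepsilon_0$ and $C\varepsilon_0$. Fano's inequality, as in [22], shows that any estimator with error at most $\varepsilon_0$ with probability $2/3$ needs
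$$\Omega\big(\kappa^2\nu^2k_0\log(k/k_0)/\varepsilon_0^2\big)$$
samples. This holds even with unlimited time and memory, and it matches the first term of (20) up to the logarithm.

## 5 Related Work

The closest work is [18], together with the batch algorithms [8, 10]. RO-TD [13] and the methods of Meyer et al. [16] are online and off-policy. They penalize a convex evaluation objective, whose minimizer generally differs from (2). Dantzig-LSTD [6] is a batch evaluation method, also with a different solution. Suzuki and Slavakis [24] treat a batch fixed point with a nonconvex penalty and prove exact convergence under a weak Minty condition. Hao et al. [7] obtain logarithmic dependence on $k$ for batch control, under a sparse linear model of the dynamics that we do not require.

Convergence results for linear Q-learning impose stability conditions [11, 15]. Greedy-GQ [14] has linear cost, but its finite-sample guarantees concern stationary points [26]. Zap Q-learning [2] avoids stability conditions by maintaining a $k\times k$ matrix. With one action and $\beta=0$, our descent direction is that of GTD [23]. We know of no earlier linear-cost method with a global, polynomial sample bound under the hypotheses of theorem 1, or under those of corollary 1 for control.

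Several ingredients come from elsewhere. Kanzow and Fukushima [9] showed that stationary points of the D-gap function solve box-constrained problems under a P-matrix condition, and Li et al. [12] studied gradient inequalities for that function. Lemma 1 is related to the perturbation bounds of Chen and Xiang [3] and to the generalized P-properties of Sznajder and Gowda [25]. Smoothing Newton methods [21] also tie a smoothing parameter to the residual. The correction of $g$ follows SARAH [17], the stage structure follows streaming variance reduction [5], and stagewise reduction of an $L_1$ penalty appears in [1].

The main new step is lemma 5. It gives a contraction and a path length bound that do not depend on the dimension, despite the maximum over actions and the sampling errors. The path length bound is what keeps the weights sparse in theorem 2.

## 6 Conclusion

The P-matrix condition that makes the regularized fixed point unique also makes it learnable online, at linear cost, from mixing off-policy data. If the condition holds for every policy, the same is true for control. When the optimal value function is sparse in the features and the small principal submatrices are well conditioned, the sample size grows only logarithmically with the number of features.

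Two limitations remain. The constants, and the powers of $\kappa$ in the lower-order terms, are large, and we have not tested the algorithm empirically. Also, for control our condition is shown to be necessary only when the baseline may vary. With a fixed baseline, a condition on fewer policies may suffice.
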